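\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dS}{d_{\mathrm{SRVT}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

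\title{Sorting by midpoints: A short proof that the Square Root Velocity and
Wasserstein--Fisher--Rao distances agree on convex loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristinelli and Iglesias recently proved that the square root velocity distance
between two convex planar loops equals the Wasserstein--Fisher--Rao distance
between their length measures. We give a short proof that works directly from the
definitions of the two distances. An optimal coupling is a measure on pairs $(x,y)$
of planar vectors. We show that when these pairs are listed by the direction of
$x+y$, both $x$ and $y$ turn monotonically, so that the list parametrizes the two
loops simultaneously. The argument covers all absolutely continuous convex loops,
including segments. It also gives an optimal reparametrization whenever the length
measures are weakly admissible.
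\end{abstract}

\section{Introduction}

In elastic shape analysis, two curves are compared by the amount of bending and
stretching needed to match them. The square root velocity transformation (SRVT) of
\cite{SKJJ} expresses the cost of a given matching as an $L^2$ distance. The shape
distance is then the value of a nonconvex minimization problem over
reparametrizations, which need not have a solution \cite{Bru}.

A second way to compare two shapes is to record how much length or area faces each
direction, and to transport one record onto the other. The total masses may differ,
so this calls for an unbalanced transport metric such as the
Wasserstein--Fisher--Rao (WFR), or Hellinger--Kantorovich, distance
\cite{CPSV,LMS}. For surfaces, Bauer, Hartman and Klassen \cite{BHK,HBK} showed that
the WFR distance between area measures is the square root normal field distance.
For curves there is an obstruction: a reparametrization preserves the cyclic order
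of points, while a transport plan is free to ignore it.

Cristinelli and Iglesias \cite[Theorem 3.15]{CI} showed that the obstruction
disappears for convex loops. Their proof, the only one we are aware of, passes to
the logarithmic entropy formulation of WFR and uses its optimality theory from
\cite{LMS}. It then pulls transport plans back through the Gauss maps and applies
the theory of optimal transport on the circle of \cite{DSS}, which has to be
extended to costs taking the value $+\infty$. Pairs of loops that are not weakly
admissible require separate arguments, one of which uses the triangle inequality for
WFR and the fact that it metrizes weak convergence.

\subsection*{Contribution and outlook}

We reprove this theorem (Theorem \ref{thm:main}) and the accompanying existence
result \cite[Corollary 3.16]{CI} (Corollary \ref{cor:exist}) without any of these
tools. We stay with the quadratic cost $|x-y|^2$ on $\C\times\C$ by which WFR is
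defined, and use the direction of the midpoint of $x$ and $y$ as a common parameter
for the two loops. The theory of transport on the circle is then replaced by one
inequality between planar vectors (Lemma \ref{lem:planar}). No result on optimal
transport or shape analysis is assumed.

Most of the ingredients are known, and we prove each in the form needed. The
normalization in Lemma \ref{lem:exist} is the dilation argument of
\cite[Section 7]{LMS}. Lemma \ref{lem:mono} is the two-point case of the cyclical
monotonicity of optimal homogeneous couplings, due to Savar\'e and Sodini
\cite[Proposition 5.2]{SS}, and its proof is the usual exchange argument \cite{GM}.
The parametrization of a monotone set by $x+y$ is Minty's \cite{Min}; see
\cite{AA}, and \cite{MPW} for its use in optimal transport. Lemma \ref{lem:orbit}
combines the fact that a convex loop is determined by its length measure \cite{CP}
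with an easy case of the description of orbit closures in \cite{LRK,Bru}. What we
add is the observation that Minty's parameter puts both components of an optimal
coupling in cyclic order, and that this suffices for the theorem. For measures on
the real line, monotonicity of optimal plans is \cite[Corollary 6.4]{LMS}.

The same argument determines exactly which pairs of convex loops have an optimal
reparametrization (Remark \ref{rem:sharp}). We do not discuss the results of
\cite{CI} on sparse optimization.

\subsection*{Organization of the paper}

Section \ref{sec:pre} contains the definitions. In Section \ref{sec:mono} we show
that optimal couplings live on monotone cones, and in Section \ref{sec:sort} we sort
them. Section \ref{sec:orbit} converts the result into reparametrizations, and
Section \ref{sec:final} concludes.

\subsection*{Notation and standing assumptions}

We write $\ip{x}{y}=\operatorname{Re}(x\bar y)$ for the Euclidean product on $\C$.
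The unit circle $S^1$ is identified with $\R/2\pi\mathbb{Z}$ and carries the
Lebesgue measure $\mathrm{d}s$. Functions on $S^1$ are viewed as $2\pi$-periodic
functions on $\R$, and $\|\cdot\|$ is the norm of $L^2:=L^2(S^1,\C)$. We denote
finite nonnegative Borel measures by $\calM_+$ and push-forwards by $\#$.

A \emph{cone} is a nonempty set that is closed under multiplication by all $t\ge0$.
A map $F$ on a cone is \emph{$k$-homogeneous} if $F(tw)=t^kF(w)$ for all $t\ge 0$.

We use the following textbook facts \cite[Chapter 3]{Leo} about a nondecreasing
absolutely continuous function $\psi$ on a compact interval. It pushes $\psi'\dd s$
forward to the Lebesgue measure on its range. If $c$ is absolutely continuous, then
so is $c\circ\psi$, and the chain rule holds a.e. If $\psi'>0$ a.e., then
$\psi^{-1}$ is absolutely continuous.

\section{Preliminaries}\label{sec:pre}

\subsection{Square root velocity distance}

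Let $\calI$ be the set of absolutely continuous $c:S^1\to\C$ with $c'\neq0$ a.e.
Let $\Pi$ be the group of orientation-preserving absolutely continuous
homeomorphisms $\phi$ of $S^1$ with $\phi'>0$ a.e.

\begin{definition}
The SRVT of $c\in\calI$ is $\Phi(c):=c'/\sqrt{|c'|}\in L^2$, and
\[
  \dS(c_0,c_1):=\inf_{\phi\in\Pi}\|\Phi(c_0)-\Phi(c_1\circ\phi)\|.
\]
The \emph{orbit} of $c$ is $\calO(c):=\{\Phi(c\circ\phi):\phi\in\Pi\}$.
\end{definition}

We have $\Phi(c\circ\phi)=(\Phi(c)\circ\phi)\sqrt{\phi'}$, and
$p\mapsto(p\circ\phi)\sqrt{\phi'}$ is an isometry of $L^2$. Since $\Pi$ is a group,
\begin{equation}\label{eq:orbits}
  \dS(c_0,c_1)=\inf\{\|p_0-p_1\| : p_0\in\calO(c_0),\ p_1\in\calO(c_1)\},
\end{equation}
and one infimum is attained if and only if the other is.

\subsection{Length measures and convex loops}

\begin{definition}
For $p\in L^2$ let $\mu[p]:=(p/|p|)_\#(|p|^2\dd s)\in\calM_+(S^1)$. The
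\emph{length measure} of $c\in\calI$ is
$\mu_c:=\mu[\Phi(c)]=(c'/|c'|)_\#(|c'|\dd s)$.
\end{definition}

By a change of variables, $\mu[p]=\mu_c$ for every $p\in\calO(c)$.

\begin{definition}
A curve $c\in\calI$ is a \emph{convex loop} if it runs once counterclockwise around
the boundary of a compact convex set. The set may be a segment, which is then
traversed once in each direction. In this case $c$ is called \emph{degenerate}.
\end{definition}

\begin{definition}
A function $p\in L^2$ is \emph{sorted} if, after modification on a null set,
$p=|p|e^{\ii\alpha}$ on $\{p\ne0\}\subset\R$ for a nondecreasing function
$\alpha:\{p\neq0\}\to\R$ with $\alpha(s+2\pi)=\alpha(s)+2\pi$. We call $\alpha$ an
\emph{angle} of $p$.
\end{definition}

Convexity enters only through the classical fact that \emph{$\Phi(c)$ is sorted for
every convex loop $c$}. Indeed, $c$ runs successively through the graph of a convex
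function from left to right, an upward segment, the graph of a concave function from
right to left, and a downward segment, some of which may be single points. Away from
the endpoints of these pieces, the angle of the forward tangent lies in
$(-\frac\pi2,\frac\pi2)$, $\{\frac\pi2\}$, $(\frac\pi2,\frac{3\pi}2)$ and
$\{\frac{3\pi}2\}$, respectively. It is nondecreasing along the two graphs because
their slopes are monotone.

\subsection{Wasserstein--Fisher--Rao distance}

The next two definitions are those used in \cite[Definitions 2.7 and 2.9]{CI}.

\begin{definition}
Let $\mu_0,\mu_1\in\calM_+(S^1)$. The set $\Gamma(\mu_0,\mu_1)$ of
\emph{(homogeneous) couplings} consists of all $\gamma\in\calM_+(\C\times\C)$ with
\begin{equation}\label{eq:marg}
  \int|x|^2f\Big(\frac{x}{|x|}\Big)\dd\gamma(x,y)=\int f\dd\mu_0,\qquad
  \int|y|^2f\Big(\frac{y}{|y|}\Big)\dd\gamma(x,y)=\int f\dd\mu_1
\end{equation}
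for all $f\in C(S^1)$, where the integrands are zero at $x=0$ and $y=0$,
respectively. The WFR distance $\calU$ is given by
\[
  \calU^2(\mu_0,\mu_1):=\inf_{\gamma\in\Gamma(\mu_0,\mu_1)}J(\gamma),\qquad
  J(\gamma):=\int|x-y|^2\dd\gamma(x,y).
\]
\end{definition}

Both the constraints and the energy involve $\gamma$ only through integrals of
continuous $2$-homogeneous functions on $\C\times\C$.

\begin{definition}
For $\mu\in\calM_+(S^1)$ let
\[
  N(\mu):=\{u\in S^1:\ip{u}{w}\le0\text{ for all }w\in\supp\mu\}
\]
be the set of directions at distance at least $\pi/2$ from $\supp\mu$. Two measures
$\mu_0,\mu_1$ are \emph{weakly admissible} if $\mu_1(N(\mu_0))=\mu_0(N(\mu_1))=0$.
\end{definition}

We need this notion only for the existence of optimal reparametrizations.

\section{The two distances agree on convex loops}\label{sec:main}

Every reparametrization gives a coupling, so the task is to go back from an optimal
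coupling to reparametrizations. This takes three steps. First, an optimal coupling
is supported on a monotone cone. Second, running through this cone by the direction
of $x+y$ represents the coupling by two sorted functions $p_0,p_1$. Third, a sorted
function $p$ with $\mu[p]=\mu_c$ lies in the closure of $\calO(c)$. In the first two
steps, $\mu_0,\mu_1\in\calM_+(S^1)$ are arbitrary nonzero measures.

\subsection{Monotonicity of optimal couplings}\label{sec:mono}

\begin{lemma}\label{lem:exist}
There is an optimal coupling supported on
$\Sigma:=\{(x,y):|x|^2+|y|^2=1\}$.
\end{lemma}

\begin{proof}
Write $w=(x,y)$. Replacing a coupling $\gamma$ by $(w/|w|)_\#(|w|^2\gamma)$ does
not change the integrals of $2$-homogeneous functions, so it suffices to minimize
over couplings supported on $\Sigma$. One of these is
$\mu_0\otimes\delta_0+\delta_0\otimes\mu_1$, and all have mass
$\mu_0(S^1)+\mu_1(S^1)$. Since $\Sigma$ is compact and all integrands are
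continuous, they form a weak-$*$ compact set on which $J$ is continuous.
\end{proof}

\begin{lemma}\label{lem:mono}
If $\gamma$ is an optimal coupling, then the cone
$G:=\{tw:t\ge0,\ w\in\supp\gamma\}$ is \emph{monotone}, that is,
\begin{equation}\label{eq:mono}
  \ip{x-\tilde x}{y-\tilde y}\ge0\qquad
  \text{for all }(x,y),(\tilde x,\tilde y)\in G.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. By scaling and symmetry, there are $t\ge0$ and two points
$(x,y),(\tilde x,\tilde y)$ of $\supp\gamma$ with
$\ip{x-t\tilde x}{y-t\tilde y}<0$. This inequality persists when the two points
range over small open balls around them. Let $\rho,\tilde\rho$ be the restrictions
of $\gamma$ to these balls, normalized to mass one. We exchange partners by setting
\[
  \gamma_\eps:=\gamma-\eps(\rho+t^2\tilde\rho)
  +\eps\iint\big(\delta_{(x,t\tilde y)}+\delta_{(t\tilde x,y)}\big)
  \dd\rho(x,y)\dd\tilde\rho(\tilde x,\tilde y),
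\]
which is a nonnegative measure for small $\eps>0$. A continuous $2$-homogeneous
function of $x$ alone, or of $y$ alone, has the same integral under $\gamma_\eps$
and $\gamma$. Hence $\gamma_\eps\in\Gamma(\mu_0,\mu_1)$. Expanding the squares gives
\[
  J(\gamma_\eps)-J(\gamma)
  =2\eps\iint\ip{x-t\tilde x}{y-t\tilde y}\dd\rho\dd\tilde\rho<0,
\]
which contradicts optimality.
\end{proof}

\subsection{Sorting by the direction of the midpoint}\label{sec:sort}

The next lemma is the main step. It says that on a monotone cone, $x$ and $y$ cannot
turn backwards while $x+y$ turns forwards.

\begin{lemma}\label{lem:planar}
Let $G\subset\C\times\C$ be a monotone cone and $Z:=\{x+y:(x,y)\in G\}$.
\begin{enumerate}
\item There are $1$-Lipschitz, $1$-homogeneous maps $X,Y:Z\to\C$ such that
$x=X(x+y)$ and $y=Y(x+y)$ for all $(x,y)\in G$.
\item If $p\in L^2$ is sorted and takes values in $Z$, then $X\circ p$ and
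$Y\circ p$ are sorted.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $X$. With $z=x+y$ and
$\tilde z=\tilde x+\tilde y$, inequality \eqref{eq:mono} reads
\begin{equation}\label{eq:minty}
  \ip{x-\tilde x}{z-\tilde z}\ge|x-\tilde x|^2 .
\end{equation}
Thus $|x-\tilde x|\le|z-\tilde z|$, so $x$ is a $1$-Lipschitz function $X$ of $z$.
It is $1$-homogeneous because $G$ is a cone.

Comparing with $(0,0)\in G$ in \eqref{eq:minty} gives $\ip{X(z)}{z}\ge|X(z)|^2$.
Hence, whenever $e^{\ii\tau}\in Z$ and $X(e^{\ii\tau})\ne0$, the vector
$X(e^{\ii\tau})$ has a unique argument $A(\tau)$ with $|A(\tau)-\tau|<\pi/2$.
Clearly $A(\tau+2\pi)=A(\tau)+2\pi$. It remains to show that $A$ is nondecreasing,
for then an angle $\alpha$ of $p$ yields the angle $A\circ\alpha$ of $X\circ p$.

Suppose that $\tau<\tilde\tau$ and $A(\tilde\tau)<A(\tau)$. After a rotation of the
plane we may assume $\tau=0$. Then
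\[
  -\frac\pi2<\tilde\tau-\frac\pi2<A(\tilde\tau)<A(0)<\frac\pi2 .
\]
In particular $0<\tilde\tau<\pi$, and both $X(1)$ and $X(e^{\ii\tilde\tau})$ have
positive real part. Choose $t>0$ so that $X(1)$ and
$X(te^{\ii\tilde\tau})=tX(e^{\ii\tilde\tau})$ have the same real part. The first of
these vectors has the larger argument, so their difference is $\ii h$ with $h>0$.
Therefore
\[
  \ip{X(1)-X(te^{\ii\tilde\tau})}{1-te^{\ii\tilde\tau}}=-ht\sin\tilde\tau<0,
\]
which contradicts \eqref{eq:minty}.
\end{proof}

\begin{proposition}\label{prop:sort}
There are sorted functions $p_0,p_1\in L^2$ with
\[
  \mu[p_0]=\mu_0,\qquad\mu[p_1]=\mu_1,\qquad\|p_0-p_1\|=\calU(\mu_0,\mu_1).
\]
If $\mu_0,\mu_1$ are weakly admissible, then $p_0$ and $p_1$ can be taken nonzero
a.e.
\end{proposition}

\begin{proof}
Take $\gamma$ from Lemma \ref{lem:exist}, its cone $G$ from Lemma \ref{lem:mono},
and $Z,X,Y$ from Lemma \ref{lem:planar}. Since $X(0)=Y(0)=0$, the sum $x+y$ does not
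vanish on $\supp\gamma\subset\Sigma$. Hence
\[
  m:=\Big(\frac{x+y}{|x+y|}\Big)_{\#}\big(|x+y|^2\gamma\big)
\]
has mass $M>0$ and is concentrated on a compact subset of $Z\cap S^1$. View $m$ as a
measure on $[0,2\pi)$, and let $\tau:(0,2\pi)\to[0,2\pi)$ be its quantile function,
that is, a nondecreasing function that pushes $\frac{M}{2\pi}\dd s$ forward to $m$.
The periodic extension of $p:=\sqrt{M/(2\pi)}\,e^{\ii\tau}$ is sorted and lies in
$Z$ a.e. By Lemma \ref{lem:planar}, the functions
\[
  p_0:=X\circ p,\qquad p_1:=Y\circ p
\]
are sorted. For every continuous $2$-homogeneous $F:\C\times\C\to\R$, the
homogeneity of $X$ and $Y$ gives
\[
  \int_{S^1}F(p_0,p_1)\dd s=\int_{S^1}F\big(X(u),Y(u)\big)\dd m(u)
  =\int F\big(X(x+y),Y(x+y)\big)\dd\gamma=\int F\dd\gamma .
\]
Taking for $F$ the integrands in \eqref{eq:marg} and $|x-y|^2$ proves the three
identities.

For the last claim, note that $(p_0,p_1)\in G\setminus\{(0,0)\}$ a.e. Let
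$(0,y)\in G$ with $y\ne0$. For $(\tilde x,\tilde y)\in G$ and $t>0$, inequality
\eqref{eq:mono} gives $\ip{t\tilde x}{t\tilde y-y}\ge0$. Dividing by $t$ and letting
$t\to0$, we get $\ip{\tilde x}{y}\le0$. By \eqref{eq:marg}, this implies
$y/|y|\in N(\mu_0)$. Consequently
\[
  \int_{\{p_0=0\}}|p_1|^2\dd s\le\mu_1(N(\mu_0)).
\]
The integrand is positive a.e.\ on $\{p_0=0\}$, so weak admissibility forces this
set to be null. The same holds for $\{p_1=0\}$ by symmetry.
\end{proof}

\subsection{Recovery of reparametrizations}\label{sec:orbit}

\begin{lemma}\label{lem:orbit}
Let $c$ be a convex loop and let $p\in L^2$ be sorted with $\mu[p]=\mu_c$. Then $p$
lies in the $L^2$ closure of $\calO(c)$. If $p\ne0$ a.e., then $p\in\calO(c)$.
\end{lemma}

\begin{proof}
Neither claim is affected by reparametrizing $c$ or by shifting the variable of $p$.
Let $\alpha$ be an angle of $p$, and shift the variable so that
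$\inf\{s:\alpha(s)\ge0\}=0$. Then $0\le\alpha<2\pi$ on $(0,2\pi)\cap\{p\ne0\}$. In
the same way, we may assume that $c$ has constant speed $v>0$ and that
$\Phi(c)=\sqrt v\,e^{\ii\beta}$ a.e., where $\beta$ is nondecreasing on $\R$ and
$0\le\beta<2\pi$ on $(0,2\pi)$.

From now on we work on $[0,2\pi]$. Put
\[
  \lambda:=|p|^2\dd s,\qquad \psi(s):=\frac1v\int_0^s|p(t)|^2\dd t .
\]
Since $\|p\|^2=\mu_c(S^1)=2\pi v$, the function $\psi$ maps $[0,2\pi]$ onto itself,
and $\psi_\#\lambda=v\dd s$. The nondecreasing functions $\alpha$ and
$\beta\circ\psi$ therefore have the same distribution under $\lambda$, namely
$\mu_c$ viewed as a measure on $[0,2\pi)$. For each $r$, the sets $\{\alpha\le r\}$
and $\{\beta\circ\psi\le r\}$, taken within $\{p\ne0\}$, are initial segments of
equal $\lambda$-measure, so they differ by a $\lambda$-null set. Letting $r$ run
through the rationals shows that $\alpha=\beta\circ\psi$ holds $\lambda$-a.e. Thus
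\[
  p=\sqrt{v\psi'}\,e^{\ii\beta\circ\psi}\qquad\text{a.e.}
\]
If $p\ne0$ a.e., then $\psi\in\Pi$ and $p=\Phi(c\circ\psi)$.

In general, $\psi_\eps(s):=(1-\eps)\psi(s)+\eps s$ defines an element of $\Pi$ for
$0<\eps<1$, and
\[
  \Phi(c\circ\psi_\eps)=\sqrt{v\psi_\eps'}\,e^{\ii\beta\circ\psi_\eps}
  \longrightarrow p\qquad\text{a.e.\ as }\eps\to0 .
\]
Indeed, on $\{p=0\}$ the modulus tends to zero. On $\{p\neq0\}$, the function
$\beta$ is continuous at $\psi(s)$ for a.e.\ $s$, because it has only countably many
jumps and $\psi_\#\lambda$ has no atoms. Since
$|\Phi(c\circ\psi_\eps)|^2\le|p|^2+v$, the convergence also holds in $L^2$.
\end{proof}

\subsection{Equivalence and existence of optimal reparametrizations}\label{sec:final}

\begin{theorem}[{\cite[Theorem 3.15]{CI}}]\label{thm:main}
Any two convex loops $c_0,c_1$, degenerate or not, with length measures
$\mu_0,\mu_1$ satisfy
\[
  \dS(c_0,c_1)=\calU(\mu_0,\mu_1).
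\]
\end{theorem}

\begin{proof}
If $p_i\in\calO(c_i)$ for $i=0,1$, then $\mu[p_i]=\mu_i$. Hence
$(p_0,p_1)_\#\mathrm{d}s$ belongs to $\Gamma(\mu_0,\mu_1)$, and its energy is
$\|p_0-p_1\|^2$. By \eqref{eq:orbits}, $\calU(\mu_0,\mu_1)\le\dS(c_0,c_1)$.

Conversely, take $p_0,p_1$ from Proposition \ref{prop:sort}. By Lemma
\ref{lem:orbit}, each $p_i$ lies in the closure of $\calO(c_i)$. So
\eqref{eq:orbits} gives $\dS(c_0,c_1)\le\|p_0-p_1\|=\calU(\mu_0,\mu_1)$.
\end{proof}

\begin{corollary}[{\cite[Corollary 3.16]{CI}}]\label{cor:exist}
The infimum defining $\dS(c_0,c_1)$ is attained in $\Pi$ whenever the length
measures $\mu_0,\mu_1$ of the convex loops $c_0,c_1$ are weakly admissible. This is
the case if neither loop is degenerate.
\end{corollary}

\begin{proof}
Under weak admissibility, the functions $p_i$ of Proposition \ref{prop:sort} are
nonzero a.e. By Lemma \ref{lem:orbit} they belong to $\calO(c_i)$, and by Theorem
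\ref{thm:main} they attain the infimum in \eqref{eq:orbits}.

If $u\in N(\mu_i)$, then $\ip{u}{c_i'}\le0$ a.e. As $c_i$ is closed, this function
has integral zero, so it vanishes a.e.\ and $c_i$ is a segment perpendicular to $u$.
Thus $N(\mu_i)$ is empty when $c_i$ is non-degenerate.
\end{proof}

\begin{remark}\label{rem:sharp}
The only other convex loops for which the infimum is attained are pairs of
perpendicular segments. For such a pair, every $\phi\in\Pi$ has the same cost.
Conversely, suppose that $p_i\in\calO(c_i)$ attain \eqref{eq:orbits} and that, say,
$\mu_1(N(\mu_0))>0$. By Theorem \ref{thm:main}, the coupling
$(p_0,p_1)_\#\mathrm{d}s$ is optimal. Its support contains a point $(x,y)$ with
$x,y\neq0$ and $y/|y|\in N(\mu_0)$. As in the last proof, $\ip{y}{p_0}=0$ a.e., and
hence also $\ip{y}{x}=0$. Lemma \ref{lem:mono} now gives, a.e.\ and for all $t>0$,
\[
  0\le\ip{x-tp_0}{y-tp_1}=-t\ip{x}{p_1}+t^2\ip{p_0}{p_1}.
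\]
Dividing by $t$ and letting $t\to0$ yields $\ip{x}{p_1}\le0$ a.e., that is,
$x/|x|\in N(\mu_1)$. So $c_0$ is a segment parallel to $x$, and $c_1$ is a segment
perpendicular to $x$.
\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{AA} G. Alberti and L. Ambrosio.
A geometrical approach to monotone functions in $\R^n$.
\emph{Math. Z.}, 230(2):259--316, 1999.

\bibitem{BHK} M. Bauer, E. Hartman, and E. Klassen.
The square root normal field distance and unbalanced optimal transport.
\emph{Appl. Math. Optim.}, 85(3), 2022. arXiv:2105.06510.

\bibitem{Bru} M. Bruveris.
Optimal reparametrizations in the square root velocity framework.
\emph{SIAM J. Math. Anal.}, 48(6):4335--4354, 2016.

\bibitem{CP} N. Charon and T. Pierron.
On length measures of planar closed curves and the comparison of convex shapes.
\emph{Ann. Global Anal. Geom.}, 60(4):863--901, 2021.

\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard.
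Unbalanced optimal transport: dynamic and Kantorovich formulations.
\emph{J. Funct. Anal.}, 274(11):3090--3123, 2018.

\bibitem{CI} G. Cristinelli and J. A. Iglesias.
Towards sparse optimization over convex loops: Equivalence of Square Root Velocity
distance and Wasserstein-Fisher-Rao. Preprint arXiv:2603.22009, 2026.

\bibitem{DSS} J. Delon, J. Salomon, and A. Sobolevski.
Fast transport optimization for Monge costs on the circle.
\emph{SIAM J. Appl. Math.}, 70(7):2239--2258, 2010.

\bibitem{GM} W. Gangbo and R. J. McCann.
The geometry of optimal transportation.
\emph{Acta Math.}, 177(2):113--161, 1996.

\bibitem{HBK} E. Hartman, M. Bauer, and E. Klassen.
Square root normal fields for Lipschitz surfaces and the Wasserstein Fisher Rao
metric. \emph{SIAM J. Math. Anal.}, 56(2):2171--2190, 2024.

\bibitem{LRK} S. Lahiri, D. Robinson, and E. Klassen.
Precise matching of PL curves in $\R^N$ in the square root velocity framework.
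\emph{Geom. Imaging Comput.}, 2(3):133--186, 2015.

\bibitem{Leo} G. Leoni.
\emph{A First Course in Sobolev Spaces}.
Graduate Studies in Mathematics 105. American Mathematical Society, 2009.

\bibitem{LMS} M. Liero, A. Mielke, and G. Savar\'e.
Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between
positive measures. \emph{Invent. Math.}, 211(3):969--1117, 2018.

\bibitem{MPW} R. J. McCann, B. Pass, and M. Warren.
Rectifiability of optimal transportation plans.
\emph{Canad. J. Math.}, 64(4):924--934, 2012.

\bibitem{Min} G. J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{SS} G. Savar\'e and G. E. Sodini.
A relaxation viewpoint to unbalanced optimal transport: duality, optimality and
Monge formulation. \emph{J. Math. Pures Appl. (9)}, 188:114--178, 2024.
Numbering as in arXiv:2401.00542.

\bibitem{SKJJ} A. Srivastava, E. Klassen, S. H. Joshi, and I. H. Jermyn.
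Shape analysis of elastic curves in Euclidean spaces.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 33(7):1415--1428, 2011.

\end{thebibliography}

\end{document}
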